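\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\I}{\mathbf{1}}
\newcommand{\vep}{\varepsilon}
\newcommand{\ph}{\widehat{p}}

\begin{document}

\title{\bf On the Validity of Binomial Sequential Schemes\\ for Finite Populations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper asks when an error probability calculated for Bernoulli trials remains an upper bound under sampling without replacement. First, we treat arbitrary nonrandom boundaries, one-sided or two-sided, for the running number of successes. Suppose that Bernoulli trials cross them with probability $\alpha\le 1-2/e\approx0.264$. We prove that sampling without replacement from any population with the same proportion crosses them with probability at most $\alpha$, provided that an upper crossing requires two successes and a lower crossing requires two failures. Without this proviso the bound is $-\ln(1-\alpha)$. Both $1-2/e$ and $-\ln(1-\alpha)$ are best possible. Second, we show that for every $\alpha$ a randomized single-stage test is least favorable. Finally, we treat arbitrary stopping rules that err only when the sample proportion is at least one estimated standard error from the truth. Their error probability is nondecreasing in the population size and tends to the binomial value.
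\end{abstract}

\section{Boundary Crossing Without Replacement}

Multistage inspection plans, sequential audits and repeated confidence intervals for a proportion are usually calibrated for independent trials. They are often applied to a finite population in which no unit is examined twice. This is commonly regarded as safe, because sampling without replacement has smaller variance. We determine when it is safe.

Let a population consist of $N$ units carrying numbers $x_1,\dots,x_N\in[0,1]$ with average $p\in(0,1)$. The units are drawn in uniformly random order. When unit $i$ is drawn, it yields a success with probability $x_i$, independently of everything else. We call the population \emph{binary} if every $x_i$ is $0$ or $1$. This is the classical case, with $M=Np$ units having an attribute. Other values of $x_i$ allow for imperfect inspection and for the randomized rounding of a bounded measurement.

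Let $S_n$ be the number of successes in the first $n$ draws. Write $Q$ for the law of $(S_0,\dots,S_N)$ in this experiment, and $P$ for its law under independent Bernoulli trials with parameter $p$. Let $l_n$ and $u_n$ be nonrandom integer boundaries. The values $l_n=-\infty$ and $u_n=\infty$ are allowed, so the data may be examined at any chosen set of stages. Define
\[
C=\{l_n<S_n<u_n\ \text{ for } 1\le n\le N\},\qquad \alpha=1-P(C),\qquad \beta=1-Q(C).
\]
We call the boundaries \emph{regular} if $u_n\ge2$ and $l_n\le n-2$ for all $n$. In words, an upper crossing needs at least two successes and a lower crossing at least two failures. Our question is the following.

\bigskip
{\it Under what conditions does $\beta\le\alpha$ hold, whatever the population size, the sampling fraction, the number of stages and the shape of the boundaries?}
\bigskip

The answer is given by our main result.

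\begin{theorem}\label{T1}
If $\alpha\le1-2/e$, then:
\begin{itemize}
\item[(I)] $\beta\le\alpha$ for all regular boundaries;
\item[(II)] $\beta\le-\ln(1-\alpha)$ for all boundaries.
\end{itemize}
Both statements are sharp, even for binary populations. For every $c>1-2/e$ there is a regular example with $\alpha<c$ and $\beta>\alpha$. For every $c\in(0,1-2/e]$ there are examples with $\alpha\le c$ and $\beta$ arbitrarily close to $-\ln(1-c)$.
\end{theorem}

Theorem \ref{T1} is proved in Appendix A. For a single nonrandomized stage, comparisons of this type are due to Hoeffding \cite{H56}, Uhlmann \cite{Uhl}, and Anderson and Samuels \cite{AS}. Hoeffding's convex comparison \cite{H63} carries exponential bounds over to finite populations, and Chen \cite{Chen} used those bounds for fixed-size and inverse sampling. It does not carry over exact error probabilities, and the multistage scheme of \cite{Chen} is certified by a separate condition for each $M$. Bounds on the largest likelihood ratio \cite{DSW} apply to every event, but lose a factor depending on the sampling fraction.

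Other work derives inequalities and intervals specifically for sampling without replacement \cite{BM,Ser,SR,WR}. Such methods use $N$ and can be more efficient than a binomial design. Theorem \ref{T1} serves a different purpose: it certifies a given binomial design, however it was calibrated. To our knowledge, no comparison without loss was known for general boundaries.

For example, consider a test of $p\le p_0$ that rejects when $S_n$ reaches a boundary $u_n\ge2$. If it has level $\delta\le1-2/e$ for Bernoulli trials, then it has level $\delta$ for every finite population. For repeated confidence intervals and confidence sequences, we obtain the following.

\begin{corollary}
Let $\delta\le1-2/e$, and let $L_n(k)\le U_n(k)$ be nondecreasing in $k$. Suppose that the event
\[
\{L_n(S_n)\le p\le U_n(S_n)\ \text{ for all } n\le N\}
\]
has probability at least $1-\delta$ under $P$. Then it has probability at least $1+\ln(1-\delta)$ under $Q$. If $L_n(k)=0$ for $k\le1$ and $U_n(k)=1$ for $k\ge n-1$, it has probability at least $1-\delta$ under $Q$.
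\end{corollary}

Indeed, the event has the form $C$, and the last condition makes the boundaries regular. All our results concern counts of binary outcomes. We claim nothing about sums of unrounded real values.

\section{Least Favorable Sampling Schemes}

Theorem \ref{T1} rests on the fact that using many stages never makes the comparison worse than using one. An \emph{upper test} with sample size $n\in\{0,\dots,N\}$ and threshold $y\in[0,N+2]$ is the random variable
\[
\varphi=\min\{1,(y-S_n)^+\}.
\]
Given the data, the test accepts with probability $\varphi$ and rejects otherwise. A \emph{lower test} is defined in the same way with $n-S_n$ in place of $S_n$. A test of either kind is \emph{regular} if $y\ge2$.

\begin{theorem}\label{T2}
For any population and any boundaries, there is an upper or lower test whose rejection probability is exactly $\alpha$ under $P$ and at least $\beta$ under $Q$.

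Suppose in addition that $l_n=-\infty$ for all $n$ and $u_n=\infty$ for $n\notin[n_1,n_2]$, where $1\le n_1\le n_2\le N$. Then the test can be taken to be an upper test with sample size in $[n_1,n_2]$.
\end{theorem}

Theorem \ref{T2} is a lattice counterpart of the extremal role of half-spaces in Ehrhard's Gaussian inequality \cite{Ehr}, which we do not use. Our proof counts sign changes, as in the theory of total positivity \cite{Kar} and in the comparison with step functions used in \cite{KPP}.

The theorem also shows that the usual finite population correction is asymptotically available to every one-sided scheme, at the sampling fraction of its first stage. Let $\Phi$ be the standard normal distribution function and $z_\delta=\Phi^{-1}(1-\delta)$.

\begin{corollary}\label{C2}
Fix $\delta\in(0,\frac12)$ and $f\in(0,1)$. Take a sequence of binary populations with $Np(1-p)\to\infty$, and boundaries with $\alpha\le\delta$, $l_n=-\infty$ for all $n$, and $u_n=\infty$ for $n<fN$. Then
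\[
\limsup\beta\le1-\Phi\left(\frac{z_\delta}{\sqrt{1-f}}\right),
\]
and this bound is attained by suitable boundaries.
\end{corollary}

Theorem \ref{T2} and Corollary \ref{C2} are proved in Appendix B.

\section{Estimation under Arbitrary Stopping Rules}

The error event of a general sequential procedure need not be a boundary crossing, and a small error probability then does not ensure the comparison. For instance, take a binary population, fix $p$ and $r$, and let $N\to\infty$. The probability of $\{S_r=r,\ S_N\ge Np\}$ tends to $p^r$ under $Q$ but to $p^r/2$ under $P$. We therefore add an elementary criterion that applies to any stopping rule.

In this section the populations are binary, $p\in(0,1)$ is a fixed rational number, and $N$ ranges over the integers for which $Np$ is an integer. Consider a stopping rule and a terminal decision that do not depend on $N$. If the population is exhausted before the rule stops, then $p$ is known and no error is made. Let $e_N$ be the probability of a wrong decision for population size $N$, and $e_\infty$ the same probability for Bernoulli trials.

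\begin{theorem}\label{T3}
Suppose that whenever the procedure stops with a wrong decision, its sample size $n$ and sample proportion $\ph=S_n/n$ satisfy
\begin{equation}\label{se}
(n-1)(\ph-p)^2\ge\ph\,(1-\ph).
\end{equation}
Then $e_N$ is nondecreasing in $N$ and tends to $e_\infty$. Conversely, any sequence of $n$ outcomes that violates (\ref{se}) is strictly more probable under $Q$ than under $P$ for all large $N$.
\end{theorem}

Condition (\ref{se}) says that $\ph$ is at least one estimated standard error away from $p$. It is easy to check for estimation problems of the three kinds considered in \cite{Chen}.

\begin{corollary}\label{C3}
Let $\vep,\vep_a,\vep_r\in(0,1)$. Then $\sup_Ne_N=e_\infty$ in each of the following cases.
\begin{itemize}
\item[(i)] The sample size is fixed at $n\ge1+\frac{1+\vep_r}{\vep_a\vep_r}$, and an error means $|\ph-p|\ge\max\{\vep_a,\vep_rp\}$.
\item[(ii)] Sampling stops at the $r$-th success, where $r\ge(1+1/\vep)^2$, and an error means $|\ph-p|\ge\vep p$.
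\item[(iii)] Sampling stops only when $\ph(1-\ph)\le(n-1)\vep^2$, and an error means $|\ph-p|\ge\vep$.
\end{itemize}
\end{corollary}

Both results are proved in Appendix C. As an illustration, take $\vep_a=0.01$, $\vep_r=0.1$ and confidence $95\%$. The finite population formula of \cite[Theorem 1]{Chen} asks for more than $6800$ observations. By (i), the binomial sample size $3501$ computed in \cite{ChenB} suffices for every binary population.

\appendix

\section{Proof of Theorem \ref{T1}}

Put $\alpha_0=1-2/e$, and let $B(n,p)$ denote a binomial random variable. We first reduce general boundaries to single-stage tests, and then prove the inequalities for such tests. The first lemma collects two standard facts. Its second part is in \cite{VM} for binary populations.

\begin{lemma}\label{L1}
We have $dQ/dP=\Lambda(S_N)$ for a unimodal sequence $\Lambda$. Under $Q$, each $S_n$ is distributed as a sum of $n$ independent Bernoulli variables, and has mean $np$.
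\end{lemma}

\begin{proof}
The outcomes are exchangeable under both laws, so $\Lambda(j)=Q\{S_N=j\}/P\{S_N=j\}$. Under $Q$, the total $S_N$ is a sum of independent Bernoulli variables with parameters $x_i$. Its support is an interval, and $Q\{S_N=j\}/\binom Nj$ is log-concave by Newton's inequalities. Hence $\Lambda$ is unimodal.

Let $m_r=Q\{S_r=r\}$, so that $\E_Q\binom{S_n}r=\binom nrm_r$. Put $R_n(t)=\sum_{r=0}^n(-1)^r\binom nrm_rt^{n-r}$. Then $R_N(t)=\prod_i(t-x_i)$ and $R_{n-1}=R_n'/n$. By Rolle's theorem, $R_n$ has $n$ zeros in $[0,1]$. A sum of independent Bernoulli variables with these parameters has the same binomial moments as $S_n$, and therefore the same law.
\end{proof}

The next lemma is the main step. The weight $Z$ allows one boundary to be replaced while the other stays in force.

\begin{lemma}\label{L2}
Let $Z=\prod_{n=0}^Nw_n(S_n)$, where the $w_n$ are nonnegative functions. There is an upper or lower test $\varphi$ such that
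\[
\E_P[Z\varphi]=\E_P[Z\I_C],\qquad \E_Q[Z\varphi]\le\E_Q[Z\I_C].
\]
If $l_n=-\infty$ and $u_n\ge2$ for all $n$, then $\varphi$ can be taken to be a regular upper test.
\end{lemma}

\begin{proof}
The tests form a compact set, and so do the regular upper tests. Replacing $w_n$ by $w_n+\epsilon$ and letting $\epsilon\downarrow0$, we may therefore assume $Z>0$.

In this proof, $\Pr$ and $\E$ refer to the law whose density with respect to $P$ is proportional to $Z$. Under this law $(S_n)$ is a Markov chain, and all $2^N$ paths have positive probability. Let $\gamma=\Pr(C)$. We need a test with
\begin{equation}\label{goal}
\E\varphi=\gamma,\qquad\E[(\I_C-\varphi)\Lambda(S_N)]\ge0.
\end{equation}
If $\gamma$ is $0$ or $1$, take $y=0$ or $y=N+2$. From now on, let $0<\gamma<1$.

\medskip
\emph{Step 1: a preserved sign pattern.} For a function $v$ on $\{0,\dots,n\}$, let
\[
(Tv)(s)=\E[v(S_n)\mid S_{n+1}=s],\qquad 0\le s\le n+1.
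\]
This is a weighted average of $v(s-1)$ and $v(s)$, with only one term when $s=0$ or $s=n+1$. Define
\[
g_n(s)=\Pr\{l_i<S_i<u_i\text{ for }1\le i\le n\mid S_n=s\}.
\]
Then $g_0=1$, and the Markov property gives $g_{n+1}=\I_{(l_{n+1},u_{n+1})}Tg_n$.

Say that a function $d$ has the \emph{interval property} if $\{d>0\}$ is an interval of integers, possibly empty. If $\{d>0\}=[a,b]$, then $\{Td>0\}$ contains $[a+1,b]$ and is contained in $[a,b+1]$. Thus $T$ preserves the property. For $v\ge0$ we have
\[
\{g_{n+1}-Tv>0\}=(l_{n+1},u_{n+1})\cap\{T(g_n-v)>0\}.
\]
Consequently,
\begin{equation}\label{keep}
\text{if $v\ge0$ and $g_n-v$ has the interval property, so does $g_{n+1}-Tv$.}
\end{equation}
Taking $v=0$ shows that every $g_n$ has the property.

\medskip
\emph{Step 2: a path of tests.} For $0\le n\le N$ there is a unique $y_n\in(0,n+1)$ such that $v_n(s)=\min\{1,(y_n-s)^+\}$ satisfies $\E v_n(S_n)=\gamma$. Let $\varphi_n=v_n(S_n)$, and let $\varphi_{-n}$ be the lower test with sample size $n$ and mean $\gamma$. Both definitions give $\varphi_0=\gamma$. Define $\varphi_t$ for real $t\in[-N,N]$ by linear interpolation, and put
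\[
D_t(j)=\E[\I_C-\varphi_t\mid S_N=j].
\]
We claim that every $D_t$ has the interval property. By exchanging successes and failures, it is enough to treat $t=n+\tau$ with $0\le n<N$ and $0\le\tau\le1$.

Let $k=\lfloor y_n\rfloor$. The function $g_n-v_n$ is nonpositive below $k$, is at most $g_n$ at $k$, and equals $g_n$ above $k$. So it has the interval property. Define
\[
d_\tau=g_{n+1}-(1-\tau)Tv_n-\tau v_{n+1}.
\]
By (\ref{keep}), $d_0$ has the property.

Since $S_n\le S_{n+1}\le S_n+1$, we have $y_n\le y_{n+1}\le y_n+1$. Hence both $Tv_n$ and $v_{n+1}$ equal $1$ below $k$ and $0$ above $k+1$. They take values in $[0,1]$ and have the same mean at $S_{n+1}$. Moreover, $v_{n+1}(k)=1$ or $v_{n+1}(k+1)=0$. In either case it follows that
\[
v_{n+1}(k)\ge Tv_n(k),\qquad v_{n+1}(k+1)\le Tv_n(k+1).
\]
Thus $d_\tau(k)\le d_0(k)$ and $d_\tau(k+1)\ge d_0(k+1)$.

Now $d_\tau$ is nonpositive below $k$, is at most $g_{n+1}$ everywhere, and equals $g_{n+1}$ above $k+1$. Because $\{g_{n+1}>0\}$ is an interval, $d_\tau$ can lack the interval property only if
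\[
d_\tau(k)>0,\qquad d_\tau(k+1)\le0,\qquad d_\tau(k+2)>0.
\]
These inequalities would then hold for $d_0$ as well, which is impossible. So $d_\tau$ has the property. Applying (\ref{keep}) repeatedly up to time $N$ proves the claim.

\medskip
\emph{Step 3: the choice of $t$.} Let $F_t(j)=\sum_{i\le j}D_t(i)\Pr\{S_N=i\}$, so that $F_t(N)=0$. There are no $i<j$ with $F_t(i)>0>F_t(j)$. Otherwise $D_t$ would be positive somewhere in $[0,i]$, negative somewhere in $(i,j]$, and positive somewhere in $(j,N]$.

For any $J\in\{0,\dots,N\}$, the sets
\[
\mathcal L=\{t:F_t(j)>0\text{ for some }j<J\},\qquad
\mathcal R=\{t:F_t(j)<0\text{ for some }j\ge J\}
\]
are therefore disjoint. They are also open in $[-N,N]$. The function $D_N=g_N-v_N$ is first nonpositive and then nonnegative, so $F_N\le0$ and $N\notin\mathcal L$. Symmetrically, $F_{-N}\ge0$ and $-N\notin\mathcal R$. As $[-N,N]$ is connected, some $t$ lies in neither set. For this $t$,
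\begin{equation}\label{signs}
F_t(j)\le0\quad(j<J),\qquad F_t(j)\ge0\quad(j\ge J).
\end{equation}
Take $J$ to be a mode of $\Lambda$. Summation by parts gives
\[
\E[(\I_C-\varphi_t)\Lambda(S_N)]=\sum_{j=0}^{N-1}F_t(j)\,[\Lambda(j)-\Lambda(j+1)]\ge0.
\]
Since $\varphi_t$ is a mixture of at most two tests with mean $\gamma$, a component of positive weight satisfies (\ref{goal}).

\medskip
\emph{Step 4: regularity.} Suppose that $l_n=-\infty$ and $u_n\ge2$ for all $n$. Then $N\ge2$, because $\gamma<1$. Choose $t$ as in Step 3, but with $\max\{J,2\}$ in place of the mode $J$. Since $C\supset\{S_N\le1\}$, both $D_t(0)$ and $D_t(1)$ are nonnegative. As $F_t(1)\le0$, both vanish. Thus $F_t(0)=F_t(1)=0$, and (\ref{signs}) holds for the mode $J$ too.

Each component of $\varphi_t$ with positive weight now equals $1$ on $\{S_N\le1\}$. A test with this property and with mean $\gamma<1$ is an upper test with $y\ge2$.
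\end{proof}

We turn to a single stage. The rejection probability of an upper test is $h(S_n)$, where
\[
h(s)=\theta\,\I\{s=j\}+\I\{s>j\},\qquad j=\lfloor y\rfloor,\quad \theta=j+1-y\in(0,1].
\]
The test is regular when $j\ge2$. For an integer random variable $Y$, let
\begin{align*}
K(Y)&=\E[h(Y+2)-2h(Y+1)+h(Y)]\\
&=\theta\,(\Pr\{Y=j-2\}-\Pr\{Y=j-1\})+(1-\theta)(\Pr\{Y=j-1\}-\Pr\{Y=j\}).
\end{align*}
The next lemma adapts Hoeffding's extremal argument \cite{H56} to randomized tests.

\begin{lemma}\label{L3}
Let $j\ge2$. Let $S$ be a sum of $n$ independent Bernoulli variables with $\mu=\E S<j$ and $\E h(S)>0$. Then $\E h(S)\le\E h(B(m,\mu/m))$ for some $m\in\{j,\dots,n\}$. One can take $m=n$ if
\begin{equation}\label{crit}
\theta\mu\le(j-1)(j-\mu),
\end{equation}
and in particular if $\mu\le j-1$.
\end{lemma}

\begin{proof}
Among the parameter vectors $(p_1,\dots,p_n)$ with sum $\mu$ that maximize $\E h(S)$, choose one minimizing $\sum p_i^2$. Vary two parameters, keeping their sum fixed. Then $\E h(S)$ is an affine function of their product with slope $K(Y)$, where $Y$ is the sum of the other variables. If the two parameters differ, then $K(Y)<0$, since otherwise averaging them would contradict our choice. Two different parameters cannot both lie in $(0,1)$, since moving them apart would then increase $\E h(S)$.

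So the maximizer has $s$ parameters equal to $1$, has $m$ parameters equal to some $a\in(0,1)$, and has the rest equal to $0$. Here $m\ge1$, because $\mu<j$ and the maximum is positive. We use the fact that
\begin{equation}\label{mode}
\Pr\{B(m-1,a)=i-1\}\ge\Pr\{B(m-1,a)=i\}\qquad\text{for } i\ge ma.
\end{equation}
If $s\ge1$, the pair $(1,a)$ leaves $Y=s-1+B(m-1,a)$. Since $s-1+ma<j-1$, (\ref{mode}) gives $K(Y)\ge0$, a contradiction. Hence $s=0$, $a=\mu/m$ and $m\ge j$.

Assume (\ref{crit}) and $m<n$. The pair $(a,0)$ leaves $Y=B(m-1,a)$. If $\mu\le j-1$, then $K(Y)\ge0$ by (\ref{mode}). If $\mu>j-1$, then $(m-j+1)a\ge(j-1)(1-a)$, and
\[
\frac{K(Y)}{\Pr\{Y=j-1\}}=\frac{(1-\theta)(j-\mu)}{j(1-a)}-\frac{\theta(\mu-j+1)}{(m-j+1)a}
\ge\frac{(j-1)(j-\mu)-\theta\mu}{j(j-1)(1-a)}\ge0.
\]
Either way we have a contradiction.
\end{proof}

We next bound the binomial rejection probability when (\ref{crit}) holds with equality.

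\begin{lemma}\label{L4}
(a) If $2\le k<m$, then $\Pr\{B(m,k/m)>k\}\ge8/27>\alpha_0$.

(b) Let $2\le j<n$ and $(j-1)/n\le p<1$. Define
\[
A_{n,j}(p)=\Pr\{B(n,p)>j\}+(j-1)\Big(\frac j{np}-1\Big)\Pr\{B(n,p)=j\}.
\]
Then $A_{n,j}(p)\ge\Pr\{B(n-1,\frac{j-1}{n-1})\ge j\}$.
\end{lemma}

\begin{proof}
(a) Regard $B(k+1,\frac k{k+1})$ as a sum of $m$ Bernoulli variables, some possibly with parameter $0$. Lemma \ref{L3}, with $j=k+1$ and $\theta=1$, gives the lower bound $(\frac k{k+1})^{k+1}\ge(\frac23)^3$.

(b) Put $\mu=np$. Differentiation gives
\begin{align*}
\frac{\mu p(1-p)A_{n,j}'(p)}{\Pr\{B(n,p)=j\}}&=\mu p(n-j)+(j-1)(j-\mu)^2-j(j-1)(1-p)\\
&=j\,(np-j+1)\,((n-1)p-j+1).
\end{align*}
The minimum is therefore at $p=\frac{j-1}{n-1}$. There the coefficient of $\Pr\{B(n,p)=j\}$ is $1-j/n$, and so $A_{n,j}(p)=\Pr\{B(n-1,p)\ge j\}$.
\end{proof}

The case $j=2$ determines the constant $1-2/e$ and needs a finer estimate.

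\begin{lemma}\label{L5}
Let $j=2$ and $\nu=2/(1+\theta)$, and suppose $\nu<\mu<2$. For $m\ge2$, put $H_m=\E h(B(m,\mu/m))$. If $H_{m+1}\le\alpha_0$, then $H_m\le H_{m+1}$.
\end{lemma}

\begin{proof}
Let $\ell=\mu/(m+1)$. We first show that
\begin{equation}\label{close}
\mu-\nu\le\ell/4.
\end{equation}
If this fails, then $\rho=\nu/(m+\frac34)$ is less than $\ell$. Since $\theta=2/\nu-1$, Lemma \ref{L4}(b) yields
\begin{align}
H_{m+1}\ge\E h(B(m+1,\rho))&=A_{m+1,2}(\rho)+\frac{m\rho(1-\rho)^{m-1}}{4m+3}\nonumber\\
&\ge\Pr\{B(m,1/m)\ge2\}+\frac{m\rho(1-\rho)^{m-1}}{4m+3}.\label{two}
\end{align}

We have $m\rho(1-\rho)^{m-1}>0.19$. By log-concavity in $\rho$, it is enough to check this at $\nu=1$ and $\nu=2$. At $\nu=1$ the expression is at least $\frac8{11}e^{-1}$. At $\nu=2$ it is at least $\frac{16}{11}e^{-2}$, because
\[
-\ln(1-\rho)\le\frac{\rho}{\sqrt{1-\rho}}=\frac2{\sqrt{(m+\frac34)(m-\frac54)}}\le\frac2{m-1}.
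\]
Also,
\[
\Pr\{B(m,1/m)\le1\}=\Big(1-\frac1m\Big)^{m-1}\Big(2-\frac1m\Big)
=\frac2e\exp\Big\{\sum_{r\ge2}\Big(\frac1{r(r+1)}-\frac1{r2^r}\Big)m^{-r}\Big\}.
\]
The excess over $2/e$ is a power series in $1/m$ with nonnegative coefficients, beginning at $m^{-2}$. Comparison with $m=2$ bounds the excess by $4(\frac34-\frac2e)/m^2<0.057/m^2$. Hence (\ref{two}) gives
\[
H_{m+1}>\alpha_0-\frac{0.057}{m^2}+\frac{0.19}{4m+3}>\alpha_0 .
\]
This contradiction proves (\ref{close}).

For $0\le b\le\ell$, put $v=\mu-b$ and $a=v/m$. The expectation of $h(B(m,a)+B(1,b))$, with independent summands, goes from $H_m$ to $H_{m+1}$ as $b$ goes from $0$ to $\ell$. Its derivative in $b$ is
\[
(a-b)K(B(m-1,a))=\frac{m+1}m(\ell-b)K(B(m-1,a)).
\]
Direct calculation gives
\[
K(B(m-1,a))=\Big(1-\frac vm\Big)^{m-2}\Big[\theta(1-v)+\frac{1-\theta}2\cdot\frac{(m-1)v(2-v)}{m-v}\Big].
\]
The last fraction is at least $2-v$ when $v\ge1$, and at least $v$ when $v\le1$. So the bracket is at least
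\[
\kappa(v)=\theta(1-v)+\frac{1-\theta}2\min\{v,2-v\}=(1+\theta)\Big[\frac{\nu-v}2-(\nu-1)(1-v)^+\Big].
\]
The function $\kappa$ is nonnegative on $(0,\nu]$ and nonpositive on $[\nu,2)$, while $(1-v/m)^{m-2}$ is nonincreasing. Therefore
\[
K(B(m-1,a))\ge(1-\nu/m)^{m-2}\kappa(v).
\]
Finally, put $\eta=\mu-1$. Using $\nu-1\le\eta$, (\ref{close}) and $\ell<1$, we find
\[
\frac1{1+\theta}\int_0^\ell\frac{2(\ell-b)}{\ell^2}\,\kappa(\mu-b)\,db
\ge\frac{\nu-\mu+\ell/3}2-\frac{\eta\,((\ell-\eta)^+)^3}{3\ell^2}
\ge\frac\ell{24}-\frac{9\ell^2}{256}>0.
\]
Thus $H_{m+1}\ge H_m$.
\end{proof}

\begin{lemma}\label{L6}
Suppose that an upper or lower test has rejection probability $\sigma\le\alpha_0$ under $P$. Its rejection probability under $Q$ is at most $-\ln(1-\sigma)$, and is at most $\sigma$ if the test is regular.
\end{lemma}

\begin{proof}
By symmetry, consider an upper test. By Lemma \ref{L1}, we must bound $\E h(S)$ for a sum $S$ of $n$ independent Bernoulli variables with $\E S=\mu=np$. There are three cases.

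\medskip
\emph{Case (i): $j\ge2$.} If $\E h(S)=0$ there is nothing to prove. If $n=j$, the arithmetic-geometric mean inequality gives $\E h(S)\le\theta p^n=\sigma$. So let $n>j$. Then $\mu<j$, since otherwise $\sigma\ge8/27$ by Lemma \ref{L4}(a).

If (\ref{crit}) holds, Lemma \ref{L3} gives the result. If it fails, then $\mu>j-1$ and $\sigma>A_{n,j}(p)$. For $j\ge3$, the two parts of Lemma \ref{L4} would give $\sigma>8/27$. Hence $j=2$, and the failure of (\ref{crit}) means $\mu>\nu$. Starting from $H_n=\sigma$, Lemma \ref{L5} gives $H_2\le\dots\le H_n$. Lemma \ref{L3} now gives $\E h(S)\le\sigma$.

\medskip
\emph{Case (ii): $j=1$.} Let $\sigma_2=\Pr\{B(n,p)\ge2\}\le\sigma$. We have $h(s)\le\theta s+(1-2\theta)^+\I\{s\ge2\}$ and $(1-2\theta)^+\le(1-\theta)^2$. By Case (i),
\[
\E h(S)\le\theta np+(1-\theta)^2\sigma_2.
\]
With $p'=(1-\theta)p/(1-\theta p)$, we also have $1-\sigma=(1-\theta p)^n\Pr\{B(n,p')\le1\}$. Therefore
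\[
-\ln(1-\sigma)\ge\theta np+\Pr\{B(n,p')\ge2\}\ge\theta np+(1-\theta)^2\sigma_2.
\]
For the last inequality, note that $p'\ge(1-\theta)p$, and retain each success of $B(n,p)$ independently with probability $1-\theta$.

\medskip
\emph{Case (iii): $j=0$.} Here $1-\sigma=(1-\theta)(1-p)^n$, so $\E h(S)\le\theta+np\le-\ln(1-\sigma)$.
\end{proof}

\bigskip
We can now assemble the proof of Theorem \ref{T1}. Statement (II) follows from Lemma \ref{L2} with $Z=1$ and Lemma \ref{L6}.

For (I), let $C^+$ be the event that $S_n<u_n$ for all $n$, and $C^-$ the event that $S_n>l_n$ for all $n$. Apply Lemma \ref{L2} to $C^+$ with $Z=\I_{C^-}$ to obtain a regular upper test $\varphi$. Apply it again, with successes and failures exchanged, to $C^-$ with $Z=\varphi$. This gives a regular lower test $\chi$ such that
\begin{equation}\label{pair}
\E_P[1-\varphi\chi]=\alpha,\qquad\E_Q[1-\varphi\chi]\ge\beta.
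\end{equation}
In particular, each test rejects with probability at most $\alpha_0$ under $P$. Let their sample sizes be $n$ and $m$. By symmetry we may assume $n\le m$. Write
\[
1-\varphi\chi=(1-\varphi)+\varphi(1-\chi).
\]
Lemma \ref{L6} gives $\E_Q[1-\varphi]\le\E_P[1-\varphi]$.

Given $S_m=s$, the law of $S_n$ is hypergeometric, is the same under $P$ and $Q$, and increases stochastically with $s$. Hence the conditional mean of $\varphi$ given $S_m$ has the form $\sum_{i=0}^mc_i\I\{S_m\le i\}$ with $c_i\ge0$. Under both laws,
\[
\E[\varphi(1-\chi)]=\sum_{i=0}^mc_i\,\E[(1-\chi)\I\{S_m\le i\}].
\]
Each variable $(1-\chi)\I\{S_m\le i\}$ is the conditional rejection probability of a regular lower test, and its mean under $P$ is at most $\alpha_0$. Lemma \ref{L6} applies to each term. We conclude that $\E_Q[1-\varphi\chi]\le\E_P[1-\varphi\chi]$, and (\ref{pair}) gives $\beta\le\alpha$.

It remains to prove sharpness. Fix $\lambda>1$ and an integer $M>\lambda$. Take a binary population with $M$ ones, and let the only finite boundary value be $u_n=2$ at $n=\lfloor\lambda N/M\rfloor$. As $N\to\infty$, we have $\alpha\to1-(1+\lambda)e^{-\lambda}$ and
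\[
\beta\to\Pr\{B(M,\lambda/M)\ge2\}=1-(1+\lambda)e^{-\lambda}+\frac{\lambda^2(\lambda-1)e^{-\lambda}}{2M}+O(M^{-2}).
\]
Choosing $\lambda$ close to $1$, then $M$ large, then $N$ large, gives $\beta>\alpha$ with $\alpha$ arbitrarily close to $1-2/e$.

For (II), let $\lambda=-\ln(1-c)$ and $M=1$, and let the only finite boundary value be $u_n=1$ at $n=\lfloor\lambda(N-1)\rfloor$. Then $\alpha=1-(1-1/N)^n\le c$, while $\beta=n/N\to\lambda$. This proves Theorem \ref{T1}.

\section{Proof of Theorem \ref{T2} and Corollary \ref{C2}}

The first assertion of Theorem \ref{T2} is Lemma \ref{L2} with $Z=1$. For the second, we keep the notation of that proof and may assume $0<\gamma<1$. It suffices to show that $F_{n_2}\le0$ and $F_{n_1}\ge0$. The connectedness argument of Step 3 then applies on $[n_1,n_2]$.

The function $g_{n_2}-v_{n_2}$ is nonpositive on an initial segment and nonnegative on the rest of its domain. The operator $T$ preserves this pattern, and there is no boundary after time $n_2$. So $D_{n_2}$ has the same pattern, which gives $F_{n_2}\le0$.

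At time $n_1$ we have $g_{n_1}(s)=\I\{s<u_{n_1}\}$ and $\gamma\le\E g_{n_1}(S_{n_1})$. Hence $g_{n_1}-v_{n_1}\ge0$. Consider the property of being nonnegative on an initial segment and nonpositive on the rest. It is preserved by $T$. It is also preserved when an upper boundary is imposed, since this only replaces the values on a final segment by nonpositive ones. So $D_{n_1}$ has this property, which gives $F_{n_1}\ge0$. This proves Theorem \ref{T2}.

\bigskip
For Corollary \ref{C2}, take the test supplied by Theorem \ref{T2}, with sample size $n\ge fN$. Lower its threshold until its rejection probability under $P$ is $\delta$. Since $np(1-p)\to\infty$, the threshold is then
\[
y=np+(z_\delta+o(1))\sqrt{np(1-p)}.
\]
Under $Q$, the count $S_n$ has the law of a sum of independent Bernoulli variables, with variance $np(1-p)\frac{N-n}{N-1}$. Pass to a subsequence on which $n/N\to f'\ge f$. If $f'<1$, the central limit theorem gives the limiting rejection probability $1-\Phi(z_\delta/\sqrt{1-f'})$. If $f'=1$, Chebyshev's inequality gives the limit $0$. The bound follows because $z_\delta>0$. A single stage at $n=\lceil fN\rceil$, with the smallest $u_n$ for which $\alpha\le\delta$, attains it.

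\section{Proof of Theorem \ref{T3} and Corollary \ref{C3}}

Put $q=1-p$, and fix a sequence of $n$ outcomes with $k$ successes. Let $\xi_0\le\dots\le\xi_{n-1}$ be the increasing arrangement of the two progressions
\[
i/p\quad(0\le i<k)\qquad\text{and}\qquad i/q\quad(0\le i<n-k).
\]
Let $\Lambda_N$ be the ratio of the probability of the sequence for population size $N$ to its Bernoulli probability. It is zero unless $k\le Np$ and $n-k\le Nq$. In that case all $\xi_i$ are less than $N$, and
\begin{equation}\label{ratio}
\Lambda_N=\prod_{i=0}^{n-1}\frac{1-\xi_i/N}{1-i/N}.
\end{equation}
We also have
\begin{equation}\label{sum}
2\sum_{i=0}^{n-1}(\xi_i-i)=\frac{k(k-1)}p+\frac{(n-k)(n-k-1)}q-n(n-1)
=\frac n{pq}\big[(n-1)(\ph-p)^2-\ph(1-\ph)\big].
\end{equation}

\begin{lemma}\label{L7}
If $\xi_c>c$, then $\xi_i>i$ for all $i\ge c$.
\end{lemma}

\begin{proof}
The number of terms not exceeding $c$ is $\min\{k,\lfloor pc\rfloor+1\}+\min\{n-k,\lfloor qc\rfloor+1\}$. If $\xi_c>c$, this number is at most $c$. Since $\lfloor pc\rfloor+\lfloor qc\rfloor+2>c$, one progression lies entirely in $[0,c]$. So $\xi_c,\xi_{c+1},\dots$ all belong to the other one, whose spacing exceeds $1$.
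\end{proof}

Suppose that the sequence satisfies (\ref{se}), and let $N<N'$. We claim that $\Lambda_N\le\Lambda_{N'}$, and may assume $\Lambda_N>0$. If $\xi_i\le i$ for all $i$, then (\ref{sum}) forces $\xi_i=i$, and both ratios are $1$. Otherwise, let $c$ be the first index with $\xi_c>c$. The function $\psi(x)=\ln(1-x/N')-\ln(1-x/N)$ is increasing and convex on $[0,N)$. By Lemma \ref{L7} and (\ref{sum}),
\[
\ln\frac{\Lambda_{N'}}{\Lambda_N}=\sum_i[\psi(\xi_i)-\psi(i)]\ge\sum_i\psi'(i)(\xi_i-i)\ge\psi'(c)\sum_i(\xi_i-i)\ge0.
\]
Thus $\Lambda_N$ is nondecreasing, and it tends to $1$. Sum over all sequences at which the procedure stops with a wrong decision. Monotone convergence gives $e_N\uparrow e_\infty$.

Conversely, (\ref{ratio}) gives $\Lambda_N=1-N^{-1}\sum_i(\xi_i-i)+O(N^{-2})$. If (\ref{se}) fails, this exceeds $1$ for large $N$ by (\ref{sum}). This proves Theorem \ref{T3}.

\bigskip
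For Corollary \ref{C3}, note that $|\ph-p|\ge\vep p$ implies $|\ph-p|\ge\vep\ph/(1+\vep)$. In case (i), an error therefore gives
\[
(\ph-p)^2\ge\frac{\vep_a\vep_r\,\ph}{1+\vep_r}\ge\frac{\ph}{n-1}.
\]
In case (ii) we have $\ph=r/n$, and an error gives
\[
(\ph-p)^2\ge\frac{\ph^{\,2}}r=\frac r{n^2}\ge\frac{r(n-r)}{n^2(n-1)}=\frac{\ph(1-\ph)}{n-1}.
\]
In case (iii), (\ref{se}) is immediate. Theorem \ref{T3} applies in all three cases.

\end{document}
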